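\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\tA}{\boldsymbol{\mathcal{A}}}
\newcommand{\matr}[1]{\boldsymbol{#1}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\Q}{\boldsymbol{Q}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\set}[1]{\mathscr{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{{\sf T}}
\newcommand{\eqdef}{\stackrel{\sf def}{=}}
\newcommand{\Gmat}[3]{\boldsymbol{G}^{(#1,#2,#3)}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Span}{span}

\begin{document}

\begin{center}
{\large\bf Cyclic Jacobi algorithm for orthogonal approximation of symmetric tensors: generic convergence and persistent cycles}
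\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
We study the Jacobi algorithm for the rank-$p$ orthogonal approximation of $n$-dimensional symmetric tensors in its original form, with cyclic ordering, exact rotations and no proximal term. For $p=n$ this is the Jacobi CoM2 algorithm, whose global convergence has been an open problem. We prove that, for all tensors outside an algebraic hypersurface, it converges linearly to a stationary point from every starting point. The result holds in every order and dimension, and also for the joint diagonalization of several real symmetric matrices or tensors. An example shows that some tensors must be excluded. For low rank approximation the analogous statement is false. If $p=1$ and $n\ge7$, or if $n\ge5p+11$, there is an open set of tensors for each of which some run of the algorithm approaches a cycle of nonstationary points.

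\section{Introduction}

Jacobi rotations are a standard tool for making symmetric tensors nearly diagonal. They underlie the CoM2 algorithm for \emph{Independent Component Analysis} (ICA) \cite{Comon94}, the joint diagonalization of matrices \cite{BBM93,CS96}, and the simultaneous diagonalization of third order tensors \cite{DDV01}. These methods visit the index pairs cyclically and apply the best rotation to each pair.

The convergence of such a procedure cannot be taken for granted. Powell \cite{Powell73} showed that exact cyclic coordinate search may circulate among nonstationary points. For Jacobi rotations, the difficulty is that a subproblem can have several maximizers, or be constant. A large rotation may then bring an arbitrarily small gain, and destroy what the preceding rotations achieved.

\textbf{Notation.}
Let $\set{S}$ be the space of real symmetric tensors of order $d\ge2$ and dimension $n\ge2$. We regard a tuple $\tA\in\set{S}^L$ as a symmetric $d$-linear map with values in $\RR^L$, and write $g(\vect{x})=\tA(\vect{x},\dots,\vect{x})$. For $\Q=[\q_1,\dots,\q_n]$ in the orthogonal group $\set{O}_n$, the tuple with entries $\tA(\q_{i_1},\dots,\q_{i_d})$ is denoted by $\tA(\Q)$. We abbreviate
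\[
w_i\eqdef g(\q_i),\qquad w_{ij}\eqdef\tA(\q_i,\dots,\q_i,\q_j).
\]
Right multiplication by the Givens rotation $\Gmat{i}{j}{\theta}$ replaces $(\q_i,\q_j)$ by $(\q_i\cos\theta+\q_j\sin\theta,\,-\q_i\sin\theta+\q_j\cos\theta)$. Norms are Euclidean, and
\[
N\eqdef n(n-1)/2,\qquad M\eqdef L(d-1),\qquad D\eqdef\dim\set{S}^L.
\]

\textbf{Problem statement.}
Given $1\le p\le n$, we want to maximize
\begin{equation}\label{eq:f}
f(\Q)\eqdef\sum_{i=1}^p\|w_i\|^2,\qquad \Q\in\set{O}_n.
\end{equation}
For $L=1$ this is equivalent to the \emph{best rank-$p$ orthogonal approximation problem}, the approximant being $\sum_{i\le p}w_i\q_i^{\otimes d}$ \cite{CS09}. Li, Usevich and Comon \cite{JLROA} introduced the Jacobi algorithm JLROA for this problem. We ask whether its cyclic version, JLROA-C, converges. For $p=n$, the methods cited above, applied to real symmetric data, are instances of this algorithm.

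For a single matrix, the convergence theory of the cyclic method goes back to Forsythe and Henrici \cite{FH60}. Beyond that case, the global convergence theorems that we know concern modified algorithms. One modification is the gradient based ordering of \cite{IAV13}. With it, convergence was proved for $p=n$ and $d\le3$ in \cite{LUC18}, and conditional results were obtained for unitary transformations in \cite{ULC20} and for $(d,p)=(3,2)$ in \cite{JLROA}. The other modification is a proximal term \cite{LUC18,JLROA}. The unmodified cyclic algorithm was examined for $d=3$ and $p=n$ in \cite{LUC19}, and its global convergence is posed as an open problem in \cite[Section V]{LUC20}. It is the version used in the numerical comparisons of \cite{JLROA}. The cyclic ordering also remains outside the convergence theory of the recent work \cite{LCDU26} on nonsmooth contrasts.

\textbf{Contribution.}
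We obtain the following results.
\begin{itemize}
\item For $p=n$ and generic data, the cyclic algorithm converges linearly from \emph{every} starting point (Theorem~\ref{thm:main}). The data need not be diagonalizable, or close to diagonalizable.
\item For $p$ small compared with $n$, genericity does not help. On an open set of tensors, JLROA-C has runs without any stationary accumulation point (Theorem~\ref{thm:cycle}).
\item For $p=n\ge5$ and each $d\ge3$, there is a tensor for which CoM2 does not converge (Proposition~\ref{prop:exception}). Thus, for real tensors, the question in \cite{LUC20} has a negative answer in general and a positive answer generically.
\end{itemize}
Hu and Ye \cite{HY23} used the generic nondegeneracy of stationary points to obtain a linear rate for a polar decomposition method, and our last step for $p=n$ follows that idea. The main work comes earlier, since it was not known that accumulation points are stationary. We show that a sweep without gain imposes $N$ independent conditions, which is the dimension of $\set{O}_n$, and that a nontrivial rotation in an infinite sequence of such sweeps costs one condition more.

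\textbf{Organization.}
Section~\ref{sec:geo} contains an interpolation property of families of planes. Section~\ref{sec:alg} describes the algorithm and its subproblems. We treat $p=n$ in Section~\ref{sec:full} and $p<n$ in Section~\ref{sec:low}. The exceptional example is in Section~\ref{sec:example}.

\section{Geometric properties}\label{sec:geo}

\subsection{Stationary points and dimension}

Let $h_{ij}(\theta)=f(\Q\Gmat{i}{j}{\theta})$. Differentiation gives
\begin{equation}\label{eq:grad}
h_{ij}'(0)=\begin{cases}
2d\,(\langle w_i,w_{ij}\rangle-\langle w_j,w_{ji}\rangle),& i<j\le p,\\
2d\,\langle w_i,w_{ij}\rangle,& i\le p<j.
\end{cases}
\end{equation}
Up to a constant factor, these are the coordinates of the Riemannian gradient $\grad f(\Q)$; see \cite[Section 2.2]{JLROA}.

We use three standard facts about semialgebraic sets and maps \cite{BCR98}, always identifying an angle with its cosine and sine. First, images are semialgebraic, and taking an image does not increase dimension. Second, if the image of a map has dimension at most $a$ and all fibers have dimension at most $b$, then the domain has dimension at most $a+b$. Third, for a semialgebraic subset of $\RR^k$, the following are equivalent: dimension less than $k$, empty interior, measure zero, and being contained in the zero set of a nonzero polynomial.

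We call a subset of $\set{S}^L$ \emph{thin} if it lies in the zero set of a nonzero polynomial. A finite union of thin sets is thin.

\subsection{Independent planes}

\begin{definition}
A family of $N$ two-dimensional subspaces of $\RR^n$ is \emph{independent} if the tuples $\tA$ for which $g$ vanishes on all of them form a space of dimension at most $D-nL-NM$.
\end{definition}

For example, the coordinate planes are independent. Together they see the $nL$ diagonal entries, and each of them sees $M$ further entries.

\begin{lemma}\label{lem:interp}
Let $\vect{u}_1,\dots,\vect{u}_n$ be an orthonormal basis, and let $P_{ij}$, $1\le i<j\le n$, be planes. Suppose that, for each $i$,\\
{\rm(a)} every $P_{ij}$ lies in $\Span\{\vect{u}_i,\dots,\vect{u}_n\}$ and is not orthogonal to $\vect{u}_i$;\\
{\rm(b)} the planes $P_{i,i+1},\dots,P_{in}$ can be ordered so that none lies in the sum of its predecessors.\\
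Then the family is independent.
\end{lemma}

\begin{proof}
It suffices to treat $L=1$. Fix $i<n$, list the planes as $P^1,\dots,P^{n-i}$ according to (b), and put $\ell_i=\langle\vect{u}_i,\cdot\rangle$. We extend forms on a plane to $\RR^n$ by orthogonal projection. To $P^1$ we attach the $d$-dimensional space of products $\ell_i\rho$, where $\rho$ is a form of degree $d-1$ on $P^1$. For $r\ge2$, choose a linear form $\lambda_r$ that vanishes on $P^1+\dots+P^{r-1}$ but not on $P^r$. To $P^r$ we attach the $(d-1)$-dimensional space of products $\ell_i\lambda_r\rho$, where $\rho$ is a form of degree $d-2$ on $P^r$. Finally, to the line $\RR\vect{u}_n$, which lies in $P_{n-1,n}$ by (a), we attach the multiples of $\langle\vect{u}_n,\cdot\rangle^d$.

List the line first, and then the planes for $i=n-1,\dots,1$, each group in the order above. Every attached space restricts injectively to its own line or plane, and vanishes on all earlier ones. Hence the sum of these spaces is direct, and none of its nonzero elements vanishes on all the planes. Its dimension is $n+N(d-1)$.
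\end{proof}

\section{Cyclic Jacobi algorithm}\label{sec:alg}

\subsection{Algorithm description}

A \emph{sweep} visits the pairs $(i,j)$ with $i<j$ and $i\le p$ row by row:
\begin{equation}\label{eq:order}
(1,2)\to\dots\to(1,n)\to(2,3)\to\dots\to(2,n)\to\cdots.
\end{equation}

\begin{quote}
\textbf{JLROA-C algorithm} \cite{JLROA}. Given $\tA$, $p$ and $\Q_0\in\set{O}_n$, repeat for $k=1,2,\dots$:
\begin{enumerate}
\item Let $(i_k,j_k)$ be the next pair in \eqref{eq:order}, starting a new sweep when necessary.
\item Let $\theta_k$ be a global maximizer of $h_k(\theta)\eqdef f(\Q_{k-1}\Gmat{i_k}{j_k}{\theta})$, with $|\theta_k|\le\pi/4$ if $j_k\le p$, and $|\theta_k|\le\pi/2$ otherwise.
\item Set $\Q_k=\Q_{k-1}\Gmat{i_k}{j_k}{\theta_k}$.
\end{enumerate}
\end{quote}

The bounds on $\theta_k$ are the usual ones, since $h_k$ has period $\pi/2$ in the first case and $\pi$ in the second. Our results hold for every way of choosing among the maximizers in these intervals.

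\subsection{Elementary rotations}

The \emph{section} of $\tA$ at $\Q$ for the pair $(i,j)$ is
\begin{equation}\label{eq:section}
\varphi(t)=g(\q_i\cos t+\q_j\sin t)=\sum_{r=0}^d\binom dr b_r\cos^{d-r}t\,\sin^rt,\qquad b_r\in\RR^L.
\end{equation}
Up to an additive constant, $h_{ij}(t)$ equals $\|\varphi(t)\|^2$ if $i\le p<j$, and equals
\[
H_\varphi(t)\eqdef\|\varphi(t)\|^2+\|\varphi(t+\pi/2)\|^2
\]
if $j\le p$.

\begin{definition}
A function $\varphi$ of the form \eqref{eq:section} is \emph{maximal} if $H_\varphi(t)\le H_\varphi(0)$ for all $t$. It is \emph{tied} if it is maximal and either $H_\varphi(t_0)=H_\varphi(0)$ for some $0<|t_0|\le\pi/4$, or $H_\varphi''(0)=0$.
\end{definition}

\begin{lemma}\label{lem:section}
Let $M\ge2$, and fix $b_0=\varphi(0)$ and $b_d=\varphi(\pi/2)$. In the $M$-dimensional space of the remaining coefficients, the maximal functions form a set of dimension at most $M-1$, and the tied functions form a set of dimension at most $M-2$. If some function in this space is maximal and not tied, then $\varphi\mapsto H_\varphi'(0)$ is a nonzero linear function of the remaining coefficients.
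\end{lemma}

\begin{proof}
Both sets are semialgebraic. We have $H_\varphi'(0)=2d(\langle b_0,b_1\rangle-\langle b_d,b_{d-1}\rangle)$. This vanishes identically in only two cases. If $b_0=b_d=0$, the only maximal function is $0$. If $d=2$ and $b_0=b_2$, then $H_\varphi(t)=2\|b_0\|^2+2\|b_1\|^2\sin^22t$, so maximality means $b_1=0$. In both cases there is exactly one maximal function, and it is tied.

Otherwise the maximal functions lie in the hyperplane $\set{H}=\{H_\varphi'(0)=0\}$. We show that the tied functions have empty interior in $\set{H}$. Suppose that $\varphi$ is an interior point. For every small $\psi$ parallel to $\set{H}$, both $\varphi+\psi$ and $\varphi-\psi$ are maximal. Averaging the two inequalities gives
\[
H_\psi(t)\le H_\varphi(0)-H_\varphi(t)\quad\text{for all }t.
\]
Write $\psi(t)=\rho(t)\sin t\cos t$, where $\rho$ is an $\RR^L$-valued form of degree $d-2$ in $(\cos t,\sin t)$. Then
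\[
H_\psi(t)=\bigl(\|\rho(t)\|^2+\|\rho(t+\pi/2)\|^2\bigr)\sin^2t\cos^2t.
\]
Since $\varphi$ is tied, it follows that $\rho(t_0)=\rho(t_0+\pi/2)=0$. Here we take $t_0=0$ if $H_\varphi''(0)=0$, dividing by $t^2$ and letting $t\to0$. These are $2L$ independent linear conditions on $\psi$ if $d\ge3$, and $L\ge2$ conditions if $d=2$. They cannot hold on a hyperplane.
\end{proof}

\begin{remark}\label{rem:diag}
(i) For $d=3$, $L=1$ and $(b_0,b_3)\ne0$, the maximal functions correspond to the interval $[-1,1/3]$ of stationary diagonal ratios in \cite[Theorem 3.13]{LUC19}. The tied ones are its endpoints.\\
(ii) Let $d\ge3$ and $L=1$. The function $|\cos t|^d+|\sin t|^d$ is less than $1$ except at multiples of $\pi/2$, and equals $1-dt^2/2+O(|t|^3)$ near $0$. For a nonzero \emph{diagonal} section $\varphi=b_0\cos^dt+b_d\sin^dt$, the triangle inequality gives $H_\varphi(t)\le H_\varphi(0)(|\cos t|^d+|\sin t|^d)^2$. Hence $\varphi$ is maximal and not tied.
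\end{remark}

\section{The case $p=n$ and its convergence}\label{sec:full}

\subsection{Main result}

The goal of this section is the following theorem, which is proved in Section~\ref{sec:proofmain}. Its hypothesis excludes only the classical case of one matrix.

\begin{theorem}\label{thm:main}
Let $p=n$ and $(d,L)\ne(2,1)$. There is a nonzero polynomial $\Pi$ on $\set{S}^L$ with the following property. If $\Pi(\tA)\ne0$, then for every $\Q_0\in\set{O}_n$ the iterates of JLROA-C converge to a stationary point $\Q_*$ of $f$ with nonsingular Hessian. Moreover,
\[
\|\Q_k-\Q_*\|=O(\varrho^k),
\]
where $\varrho\in(0,1)$ depends only on $\tA$.
\end{theorem}

\begin{remark}
(i) In ICA, $\tA$ is the sample cumulant of order $d\ge3$ of prewhitened data. If there are at least $\binom{n+d}{d}$ samples and they have a joint density, then $\Pi(\tA)\ne0$ with probability one. Indeed, a linear relation among the differentials of the sample moments of orders $1,\dots,d$ is a nonconstant polynomial of degree at most $d$ whose gradient vanishes at every sample. Choosing the samples one at a time, we can exclude all such polynomials. So the polynomial map from samples to moments is a submersion almost everywhere, and the moments have a density. Given the lower order moments, $\tA$ is an invertible affine function of those of order $d$, so it has a density too.\\
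(ii) The theorem does not assert that $\Q_*$ is a local maximizer. The algorithm can stop at a saddle point \cite{LUC19}. Nor does the theorem cover tuples that are confined to a proper subvariety, such as the matrix slices of one fourth order tensor.
\end{remark}

\subsection{Some lemmas}

Throughout this section $p=n$ and $M\ge2$. The \emph{plane} of a rotation is the span of the two columns on which it acts. Its \emph{section} is taken just before the rotation.

\begin{lemma}\label{lem:planes}
Let a sweep with arbitrary angles $\theta_{ij}\in[-\pi/4,\pi/4]$ and planes $P_{ij}$ take $\Q$ to $\Q'$.\\
{\rm(i)} The planes $P_{ij}$ are independent.\\
{\rm(ii)} Suppose that $\theta_{ij}=0$ for all pairs preceding $(r,s)$ in \eqref{eq:order}, and that
\begin{equation}\label{eq:minor}
\Delta\eqdef\det\bigl(\langle\q_a,\q_b'\rangle\bigr)_{r<a,b<s}\ne0,
\end{equation}
where the empty determinant is $1$. Then the family remains independent if $P_{ij}$ is replaced by $\Span\{\q_i',\q_j'\}$ for all pairs preceding $(r,s)$.
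\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:interp} with $\vect{u}_i=\q_i'$.

(i) During row $i$, columns $1,\dots,i-1$ already have their final values. Hence $P_{ij}\subset\Span\{\q_i',\dots,\q_n'\}$. Let $\vect{x}\in P_{ij}$ be column $i$ just after step $(i,j)$. Then $\vect{x}$ is orthogonal to the current columns $j+1,\dots,n$, and so
\[
\langle\vect{x},\q_i'\rangle=\prod_{l>j}\cos\theta_{il}\ne0.
\]
This proves (a). The plane $P_{ij}$ contains the vector that is column $j$ at the beginning of row $i$. This vector is orthogonal to all earlier planes of the row, which proves (b).

(ii) The rows $i>r$ are unchanged. In the rows $i<r$ we have coordinate planes of $\Q'$, which satisfy (a) and (b). Condition (a) also holds in row $r$. For (b), list $P_{rs},\dots,P_{rn}$ first. As in (i), none of these lies in the sum of its predecessors. Their sum is $V=\Span\{\q_r,\q_s,\q_{s+1},\dots,\q_n\}$, and it contains $\q_r'$. The orthogonal projection onto $\Span\{\q_{r+1},\dots,\q_{s-1}\}$ annihilates $V$. By \eqref{eq:minor}, the vectors $\q_{r+1}',\dots,\q_{s-1}'$ are therefore linearly independent modulo $V$. So we can append the planes $\Span\{\q_r',\q_j'\}$, $r<j<s$, to the list.
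\end{proof}

\begin{lemma}\label{lem:count}
Fix a list of $N$ index pairs, a set $\set{J}\subset\{1,\dots,N\}$, and a semialgebraic set $\Theta\subset[-\pi/4,\pi/4]^N$ with $\dim\Theta<|\set{J}|$. For $\Q\in\set{O}_n$ and $\vect{\theta}\in\Theta$, apply the corresponding $N$ rotations to $\Q$, and let $\varphi_1,\dots,\varphi_N$ be their sections. Consider the tuples $\tA$ for which there exists $(\Q,\vect{\theta})$ such that the $N$ planes are independent, every $\varphi_k$ is maximal, and $\varphi_k$ is tied for all $k\in\set{J}$. These tuples form a thin set.
\end{lemma}

\begin{proof}
All the conditions are semialgebraic. Fix $(\Q,\vect{\theta})$ with independent planes, and consider the linear map
\[
\tA\longmapsto\bigl(g(\q_1),\dots,g(\q_n),\varphi_1,\dots,\varphi_N\bigr).
\]
Its fibers have dimension at most $D-nL-NM$. Each of $\varphi_k(0)$ and $\varphi_k(\pi/2)$ is determined by the components preceding $\varphi_k$. Indeed, it equals some $g(\q_i)$ if the column in question has not yet been rotated, and otherwise equals $\varphi_l(\theta_l)$ or $\varphi_l(\theta_l+\pi/2)$, where $l<k$ is the last step that involved this column.

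Applying Lemma~\ref{lem:section} for $k=1,\dots,N$ in turn, we see that the images of the admissible tuples form a set of dimension at most $nL+N(M-1)-|\set{J}|$. For this $(\Q,\vect{\theta})$, the admissible tuples thus form a set of dimension at most $D-N-|\set{J}|$. Letting $(\Q,\vect{\theta})$ vary adds at most $N+|\set{J}|-1$ dimensions.
\end{proof}

We call an infinite run of JLROA-C \emph{stalled} if $f(\Q_k)$ is constant. In such a run both $0$ and $\theta_k$ maximize $h_k$. So every section is maximal, and it is tied whenever $\theta_k\ne0$. The next lemma is the central step.

\begin{lemma}\label{lem:stalled}
For $\tA$ outside a thin set, every stalled run is constant and has no tied section.
\end{lemma}

\begin{proof}
Suppose that a stalled run has a nonzero angle. Let $(r,s)$ be the first pair in the order \eqref{eq:order} that receives a nonzero angle in \emph{some} sweep. Fix such a sweep, say from $\Q$ to $\Q'$, and let $\set{J}$ be the set of its steps with nonzero angle. The pairs preceding $(r,s)$ have angle zero in this sweep and in the next one. Since $\Q^\T\Q'$ is the product of the rotations, the determinant $\Delta$ in \eqref{eq:minor} is a trigonometric polynomial in the angles indexed by $\set{J}$. Its value at the origin is $1$.

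\textbf{Case 1:} $\Delta=0$. The angles then lie in a set of dimension less than $|\set{J}|$. By Lemma~\ref{lem:planes}(i) and Lemma~\ref{lem:count}, $\tA$ lies in a thin set depending only on $\set{J}$.

\textbf{Case 2:} $\Delta\ne0$. We apply Lemma~\ref{lem:count} to a different list of $N$ steps. Start from the iterate just \emph{after} step $(r,s)$. First perform $(r,s)$ with angle zero. Then perform the remaining steps of the sweep, and finally the steps of the next sweep that precede $(r,s)$.

The planes of this list are those of Lemma~\ref{lem:planes}(ii), so they are independent. All its sections are maximal. The first one is tied, since both $0$ and $-\theta_{rs}$ are maximizers. Thus the list still has $|\set{J}|$ tied sections, but only $|\set{J}|-1$ nonzero angles. Again $\tA$ lies in a thin set depending only on $\set{J}$.

It remains to consider a constant run with a tied section. Here we use Lemma~\ref{lem:count} for one sweep, with $\Theta=\{0\}$ and $|\set{J}|=1$. Altogether we have excluded finitely many thin sets.
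\end{proof}

Let $\set{F}(\tA)$ be the compact set of all $\Q$ at which the $N$ sections are maximal. These are the points where $\tA(\Q)$ is Jacobi diagonal in the sense of \cite{LUC19}. They are stationary points of $f$.

\begin{lemma}\label{lem:morse}
For $\tA$ outside a thin set and every $\Q\in\set{F}(\tA)$, no section at $\Q$ is tied, and the Hessian of $f$ at $\Q$ is nonsingular. In particular, $\set{F}(\tA)$ is finite.
\end{lemma}

\begin{proof}
The constant sequence $\Q$ is a stalled run, so the first claim follows from Lemma~\ref{lem:stalled}. Let $F(\tA,\Q)=(h_{ij}'(0))_{i<j}\in\RR^N$, and let $\set{V}$ be the open set on which $\partial F/\partial\tA$ is surjective. Changing the entries of $\tA(\Q)$ whose set of indices is exactly $\{i,j\}$ changes only the component $(i,j)$ of $F$. By the last statement of Lemma~\ref{lem:section}, $\set{V}$ contains every $(\tA,\Q)$ whose sections are all maximal and not tied.

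Apply Sard's theorem to the projection of the manifold $F^{-1}(0)\cap\set{V}$ onto $\set{S}^L$. For almost every $\tA$, it shows that $\partial F/\partial\Q$ is invertible at all zeros $(\tA,\Q)\in\set{V}$. At a zero, this derivative represents the Hessian. The set of excluded tuples is semialgebraic and has measure zero, so it is thin.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\begin{proof}
Choose $\Pi$ to vanish on the thin sets of Lemmas~\ref{lem:stalled} and \ref{lem:morse}, and let $\Pi(\tA)\ne0$.

\textbf{Step 1.} We show that $\theta_k\to0$. Otherwise there are $\varepsilon>0$ and $m_l\to\infty$ such that the sweep starting at $\Q_{m_lN}$ contains an angle of modulus at least $\varepsilon$. By a diagonal argument we may assume that $\Q_{m_lN+k}$ and $\theta_{m_lN+k}$ converge as $l\to\infty$, for each $k\ge0$. A limit of maximizers is a maximizer, so the limits form a run of the algorithm. This run is stalled, because $f(\Q_k)$ is nondecreasing and bounded. It has a nonzero angle, contrary to Lemma~\ref{lem:stalled}.

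\textbf{Step 2.} Let a subsequence of the iterates converge to $\Q_*$. By Step 1, the $N$ iterates following each member of the subsequence also converge to $\Q_*$. Passing to the limit in these $N$ subproblems gives $\Q_*\in\set{F}(\tA)$. Hence there are finitely many accumulation points. Since $\set{O}_n$ is compact and $\|\Q_k-\Q_{k-1}\|\to0$, there is only one, and $\Q_k\to\Q_*$.

\textbf{Step 3.} Put
\[
\delta_m=f(\Q_*)-f(\Q_{mN})\ge0,\qquad \sigma_m^2=\sum_{(m-1)N<k\le mN}\theta_k^2.
\]
The following estimates hold for large $m$, with positive constants depending only on $\tA$ and $\Q_*$. No section at $\Q_*$ is tied, so $h_k''\le-2c_1$ between $0$ and $\theta_k$. Since $h_k'(\theta_k)=0$, we get
\[
\delta_{m-1}-\delta_m\ge c_1\sigma_m^2.
\]
Each coordinate \eqref{eq:grad} of the gradient vanishes at some iterate of the sweep. Therefore $\|\grad f(\Q_{mN})\|\le c_2\sigma_m$. As the Hessian at $\Q_*$ is nonsingular, it follows that
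\[
\|\Q_{mN}-\Q_*\|\le c_3\sigma_m,\qquad \delta_m\le c_4\sigma_m^2.
\]
Thus $\delta_m\le\frac{c_4}{c_1+c_4}\delta_{m-1}$. So $\delta_m$, $\sigma_m$ and $\|\Q_k-\Q_*\|$ decay geometrically. We take for $\varrho$ the largest of the resulting rates over the finite set $\set{F}(\tA)$.
\end{proof}

\section{The case $p<n$ and its limit cycles}\label{sec:low}

\subsection{Main result}

If $p<n$, a sweep has only $N-\binom{n-p}{2}$ steps. The basis formed by the last $n-p$ columns does not affect $f$, but it does determine the search planes. This freedom can be used to keep a cycle alive when the tensor is perturbed. The following theorem is proved in Section~\ref{sec:proofcycle}.

\begin{theorem}\label{thm:cycle}
Let $L=1$ and $d\ge3$. Suppose that $p=1$ and $n\ge7$, or that $n\ge5p+11$. There is a nonempty open set $\set{U}\subset\set{S}$ such that every $\tA\in\set{U}$ admits a run of JLROA-C with the following properties.\\
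{\rm(i)} Every subproblem has a unique maximizer modulo its period.\\
{\rm(ii)} $\inf_k\|\grad f(\Q_k)\|>0$.\\
{\rm(iii)} The rank-$p$ approximants do not converge.
\end{theorem}

\begin{remark}
The starting point depends on $\tA$, and we do not claim that such starting points have positive measure. Whether Theorem~\ref{thm:main} extends to any of the ranks $p<n$ not covered here is left open.
\end{remark}

\subsection{Construction}

If $p=1$, put $m=n$. If $p\ge2$, choose a prime $m$ with $2p+7\le m\le4p+11$, using Bertrand's postulate. We give \emph{labels} to the coordinates and to the initial columns. The first $p-1$ labels form the set $\set{Z}=\{z_1,\dots,z_{p-1}\}$. The next $m$ labels are the elements $0,\dots,m-1$ of the ring $\set{R}=\mathbb{Z}/m\mathbb{Z}$. The remaining labels form a set $\set{Y}$, which is empty if $p=1$ and nonempty if $p\ge2$. In this section, indices of $x$, $\q$ and $w$ refer to labels.

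For a rational $\mu\in(0,1)$, to be chosen close to $1$, define $\tA_0$ by
\begin{equation}\label{eq:g0}
g_0(\vect{x})=2\sum_{z\in\set{Z}}x_z^d+\sum_{a\in\set{R}}\bigl(x_a^d+d\,x_a^{d-1}(x_{a+2}+\mu x_{a-2})\bigr).
\end{equation}
At $\Q=\I$, this tensor satisfies the \emph{cycle equations}
\begin{align}
&w_{zb}=0,\quad w_zw_{zz'}=w_{z'}w_{z'z}&&(z\ne z'\in\set{Z},\ b\in\set{R}\cup\set{Y}),\label{eq:E1}\\
&w_a=1,\quad w_{a,a+1}=w_{a+1,a}=0&&(a\in\set{R}),\label{eq:E2}\\
&w_{ab}=0&&(a\in\set{R},\ b\in\set{Z}\cup\set{Y}).\label{eq:E3}
\end{align}

Call the steps $(p,j)$ with $p<j<p+m$ \emph{exchanges}. We look for a run in which each exchange has an angle close to $\pm\pi/2$ and all other angles are small. Accordingly, we let each exchange swap the labels of its two columns. A sweep then changes the labels $a,a+1,\dots,a-1$ in positions $p,\dots,p+m-1$ to $a-1,a,\dots,a-2$. Exchange number $k=0,1,\dots$ involves the labels $k$ and $k+1$ modulo $m$, and moves $k+1$ to position $p$. The labels return to their initial positions after a \emph{period} of $m$ sweeps, which contains $K=m(m-1)$ exchanges.

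At $(\tA_0,\I)$, the section of an exchange is $\cos^dt+\sin^dt$. Its square has exactly two maximizers modulo $\pi$, namely $0$ and $\pi/2$, and both are nondegenerate. Every other step has $0$ as its unique maximizer modulo its period, and this maximizer is nondegenerate. Indeed, the section is nonzero and diagonal if both positions are at most $p$, and is otherwise one of $2\cos^dt+\sin^dt$, $2\cos^dt$ and $\cos^dt$; see Remark~\ref{rem:diag}(ii). Near $(\tA_0,\I)$, all these maximizers continue analytically as local maximizers, and they are the only candidates for global maximizers.

The \emph{model iteration} takes the candidate near $\pi/2$ in every exchange, and the unique maximizer in every other step. Signs of columns do not affect the algorithm, so we ignore them, and we order the columns by their labels. An exchange then becomes a small rotation of $(\q_a,\q_{a+1})$ that locally maximizes $w_{a+1}$, and thus makes $w_{a+1,a}=0$. Its \emph{margin} is this maximum of $w_{a+1}$ minus the local maximum of $w_a$ over small rotations of the same pair. If all margins are positive, an orbit of the model iteration near $\I$ is a run of JLROA-C with property (i).

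One period of the model iteration defines a map $\Phi_{\tA}(\Q)$, analytic near $(\tA_0,\I)$. If $\tA$ satisfies the cycle equations at $\I$, then all the small angles vanish at $\Q=\I$, and $\Phi_{\tA}(\I)=\I$.

We use the coordinates $\Q=\exp(\matr{\Omega}^\T)$ with $\matr{\Omega}$ skew-symmetric, so that $\q_a=\vect{e}_a+\sum_b\Omega_{ab}\vect{e}_b+O(\|\matr{\Omega}\|^2)$. For $a\in\set{R}$, write $\omega_a^{(r)}=\Omega_{a,a+r}$ and $\omega_a=\omega_a^{(1)}$. From \eqref{eq:g0}, the differentials with respect to $\matr{\Omega}$ at $(\tA_0,\I)$ are
\begin{equation}\label{eq:lin}
\begin{aligned}
\delta w_{zb}&=-2\Omega_{zb}&&(z\in\set{Z},\ b\ne z),\\
\delta w_a&=d\,(\omega_a^{(2)}-\mu\omega_{a-2}^{(2)}),\\
\delta w_{a+1,a}&=\omega_a-\mu\omega_{a-1}+\omega_a^{(3)},\\
\delta w_{a,a+1}&=\omega_{a+1}-\omega_a-\mu\omega_{a-2}^{(3)},\\
\delta w_{ab}&=\Omega_{ba}+\Omega_{b,a+2}+\mu\Omega_{b,a-2}&&(b\in\set{Z}\cup\set{Y}).
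\end{aligned}
\end{equation}

\subsection{Some lemmas}

The first lemma is a standard consequence of Perron's method. We include its short proof.

\begin{lemma}\label{lem:orbit}
Let $\Phi$ be a $C^2$ map defined near $0\in\RR^N$, with $\Phi(0)=0$ and derivative $\matr{J}$ at $0$. If $\matr{J}\vect{v}=\lambda\vect{v}$ and $0<\lambda<1$, then $\Phi$ has an orbit $\vect{x}_j=\lambda^j\vect{v}+o(\lambda^j)$, defined for all large $j$.
\end{lemma}

\begin{proof}
Choose $\tau\in(\lambda^2,\lambda)$ that is not the modulus of an eigenvalue. Let $\matr{P}_-$ and $\matr{P}_+$ be the spectral projectors for the moduli below and above $\tau$. For a sequence $(\vect{y}_j)_{j\ge j_0}$, put $\vect{b}_j=(\Phi-\matr{J})(\lambda^j\vect{v}+\vect{y}_j)$ and
\[
\vect{y}_j'=\sum_{j_0\le l<j}\matr{J}^{j-1-l}\matr{P}_-\vect{b}_l-\sum_{l\ge j}\matr{J}^{j-1-l}\matr{P}_+\vect{b}_l,
\]
where negative powers are taken on the range of $\matr{P}_+$. On the unit ball of the norm $\sup_j\tau^{-j}\|\vect{y}_j\|$, the map $\vect{y}\mapsto\vect{y}'$ is bounded by $O((\lambda^2/\tau)^{j_0})$ and has Lipschitz constant $O(\lambda^{j_0})$. For large $j_0$ it has a fixed point, and $\vect{x}_j=\lambda^j\vect{v}+\vect{y}_j$ is the required orbit.
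\end{proof}

\begin{lemma}\label{lem:eigen}
For $\mu$ close to $1$, the number $\lambda=\mu^K$ is an algebraically simple eigenvalue of $\Phi_{\tA_0}'(\I)$. An eigenvector is given by $\omega_a=\mu^a$ for $0\le a<m$, all other coordinates being zero.
\end{lemma}

\begin{proof}
To first order, a step with labels $a,b$ changes only $\Omega_{ab}$. The coordinates of pairs that are never visited stay constant. So the subspace where they vanish is invariant, and the derivative induces the identity on the quotient. On this subspace, \eqref{eq:grad} and \eqref{eq:lin} give three kinds of decoupled blocks.

\emph{The coordinates $\omega_a$.} An exchange acts by $\omega_a\leftarrow\mu\omega_{a-1}$. This block has rank one. Every $m$ exchanges multiply the stated vector by $\mu^m$.

\emph{The coordinates $\Omega_{zb}$, $z\in\set{Z}$.} If $a$ is the label in position $p$, then
\[
\Omega_{za}\leftarrow-(\Omega_{z,a+2}+\mu\Omega_{z,a-2})/5.
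\]
For every other $b$ we have $\Omega_{zb}\leftarrow0$. After the first sweep only $\Omega_{z0}$ can be nonzero. The second sweep has $a=-1$ and leaves all these coordinates zero. So this block is zero.

\emph{The coordinates $\Omega_{ya}$, $a\in\set{R}$, for a fixed $y\in\set{Y}$.} Each is updated exactly once per period, by $\Omega_{ya}\leftarrow-\Omega_{y,a+2}-\mu\Omega_{y,a-2}$. A fixed vector thus lies in the kernel of the circulant matrix $\matr{C}$ with eigenvalues
\begin{equation}\label{eq:C}
1+\zeta^2+\mu\zeta^{-2},\qquad\zeta^m=1.
\end{equation}
This block occurs only when $m$ is a prime greater than $3$, and then $\matr{C}$ is invertible for $\mu=1$. Hence $1$ is not an eigenvalue of the block for $\mu=1$. By continuity, $\mu^K$ is not an eigenvalue for $\mu$ close to $1$.
\end{proof}

\begin{lemma}\label{lem:run}
Fix $\mu$ sufficiently close to $1$. Every tensor $\tA$ that is sufficiently close to $\tA_0$ and satisfies the cycle equations at $\I$ has a run with properties {\rm(i)--(iii)}.
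\end{lemma}

\begin{proof}
\textbf{Step 1.} By Lemma~\ref{lem:eigen}, $\Phi_{\tA}'(\I)$ has an eigenvalue $\lambda_{\tA}\in(0,1)$ and an eigenvector that depend continuously on $\tA$ and agree with those of the lemma at $\tA_0$. Take the corresponding orbit from Lemma~\ref{lem:orbit}.

Let $a\in\set{R}$. Rotating $\q_a$ towards $\q_b$ by an angle $t$ changes $w_a$ by $d\,w_{ab}t+O(t^2)$. For every pair that is visited, both $t$ and $w_{ab}$ vanish at $\matr{\Omega}=0$, by the cycle equations. Hence the change of $w_a$ in any given step, as a function of $\matr{\Omega}$ at the start of the period, vanishes to second order at $0$. The same holds for the gain in $w_a$ at the rejected candidate of an exchange. In period $j$ of the orbit, each of these quantities therefore has the form
\begin{equation}\label{eq:asym}
\lambda_{\tA}^{2j}\bigl(\gamma(\tA)+o(1)\bigr),\qquad j\to\infty,
\end{equation}
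where $\gamma$ is continuous in $\tA$.

Along the orbit $w_a\to1$. Summing its future changes, we see that $1-w_a$ also has the form \eqref{eq:asym} at every step. So does each of the $K$ margins. Thus the margins are positive for large $j$ and for $\tA$ near $\tA_0$, provided that their coefficients $\gamma(\tA_0)$ are positive.

\textbf{Step 2.} These coefficients can be computed from the linearized orbit at $\tA_0$, in which only the exchanges have nonzero angles. All equalities in this step refer to leading terms. Put
\[
S=1-\mu,\qquad T=1-\mu^m,\qquad \nu=\mu^2.
\]
Before exchange $k$ we have $\omega_{k+l}=\mu^{k+l}$ for $0\le l<m$. By \eqref{eq:lin}, at that moment $w_{k,k+1}=-S\mu^k$, and the angle of the exchange is $-T\mu^k$. Along this rotation, both $w_k$ and $w_{k+1}$ have second derivative $-d$ at $\I$. Hence the exchange changes
\[
w_k\ \text{ by }\ \tfrac d2(2ST-T^2)\nu^k,\qquad w_{k+1}\ \text{ by }\ \tfrac d2T^2\nu^k,
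\]
while the rejected candidate would increase $w_k$ by $\frac d2S^2\nu^k$.

Let $v_k$ be the value of $w_{k+1}$ just after exchange $k$. This label later receives the first kind of change at the exchanges $k+1+lm$, $l\ge0$, and the second kind at the exchanges $k+lm$, $l\ge1$. Summation gives
\[
1-v_k=\tfrac d2\,c\,\nu^{k+1},\qquad c=\frac{2ST-T^2(1-\nu^{m-1})}{1-\nu^m}.
\]
The margin of exchange $k$ is therefore
\[
v_k-v_{k-1}-\tfrac d2S^2\nu^k=\tfrac d2\,\nu^k\bigl(c(1-\nu)-S^2\bigr).
\]
As $\mu\to1$, we have $T/S\to m$ and $(1-\nu)/(1-\nu^m)\to1/m$. Hence $c(1-\nu)/S^2\to2$, and the coefficients are positive for $\mu$ close to $1$.

\textbf{Step 3.} Start the orbit at a sufficiently late period. All margins are then positive, so we obtain a run with property (i). At each iterate, position $p$ carries some label $a\in\set{R}$, and the label $a+2$ is in a position greater than $p$. By \eqref{eq:grad}, the corresponding derivative has modulus $2d|w_aw_{a,a+2}|$, which is close to $2d$. This proves (ii). The approximants accumulate at the $m$ distinct tensors $\vect{e}_a^{\otimes d}+\sum_{z\in\set{Z}}g(\vect{e}_z)\vect{e}_z^{\otimes d}$, $a\in\set{R}$. This proves (iii).
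\end{proof}

\begin{lemma}\label{lem:regular}
Arbitrarily close to $\tA_0$ there is a tensor $\tA_1$ that satisfies the cycle equations at $\I$, and for which the differential of these equations with respect to $\Q$ is surjective at $\I$.
\end{lemma}

\begin{proof}
For $\tA_0$, the differentials of the $3m$ equations \eqref{eq:E2} involve only $\omega^{(1)},\omega^{(2)},\omega^{(3)}$. These are $3m$ distinct coordinates, since $m\ge7$. We show that this square system is invertible. The equations $\delta w_a=0$ form a circulant system in $\omega^{(2)}$ with eigenvalues $d(1-\mu\zeta^{-2})\ne0$, where $\zeta^m=1$. Eliminating $\omega^{(3)}$ from the other two families in \eqref{eq:lin} leaves a circulant system in $\omega$ with eigenvalues
\[
-\zeta^{-3}(\mu^2-\zeta\mu+\zeta^3-\zeta^4).
\]
If one of these vanished, $\mu$ would be an algebraic integer. This is impossible for a rational number in $(0,1)$. For the same reason, the matrix $\matr{C}$ in \eqref{eq:C} is invertible. If $p=1$, there are no other equations, and we take $\tA_1=\tA_0$.

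Let $p\ge2$. Fix $y\in\set{Y}$, write $z_p=y$, and for small $\kappa\ne0$ define $\tA_1$ by
\[
g_1=g_0+d\kappa\sum_{i=1}^p x_{z_i}\sum_{a\in\set{R}}x_a^{d-2}x_{a+3+i}+d\kappa\,x_y\sum_{i=1}^{p-1}x_{z_i}x_i^{d-2},
\]
where $x_i$ is the coordinate with label $i\in\set{R}$. Each new monomial contains three distinct variables, so the cycle equations still hold at $\I$. A monomial $d\kappa\,x_a^{d-2}x_bx_c$ adds $\kappa\Omega_{ac}$ to $\delta w_{ab}$, for each way of writing it in this form, and has no other effect on the differentials. Note also that the coordinates $\omega_a^{(r)}$, $1\le r\le p+3$, are distinct, since $m\ge2p+7$.

The differentials of \eqref{eq:E1}, with each pair $\{z,z'\}$ counted once, involve only the coordinates $\Omega_{zb}$ with $z\in\set{Z}$. They form a square system that is invertible for $\kappa=0$, and hence for small $\kappa$. The differentials of \eqref{eq:E2} are unchanged, because no new monomial contains two adjacent labels of $\set{R}$. It remains to prove surjectivity for \eqref{eq:E3} when all the coordinates used so far are zero.

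For $b\in\set{Y}\setminus\{y\}$ we have $(\delta w_{ab})_a=\matr{C}(\Omega_{ba})_a$, which can be prescribed freely. With $\eta_a=\Omega_{ay}$, the remaining differentials are
\[
(\delta w_{ay})_a=-\matr{C}\eta+\kappa\matr{E}_p\omega^{(3+p)},\qquad
(\delta w_{az_i})_a=\kappa\eta_i\vect{e}_i+\kappa\matr{E}_i\omega^{(3+i)}\quad(i<p).
\]
Here $\matr{E}_i$ is the identity if $d\ge4$, and $(\matr{E}_i\omega)_a=\omega_a-\omega_{a-3-i}$ if $d=3$. Since $m$ is prime, the range of $\matr{E}_i$ contains all vectors whose entries sum to zero. The terms containing $\eta$ have entry sums $-(2+\mu)\sum_a\eta_a$ and $\kappa\eta_1,\dots,\kappa\eta_{p-1}$. These $p$ linear forms in $\eta$ are independent. So we first choose $\eta$ to obtain the prescribed sums, and then choose the $\omega^{(3+i)}$ to obtain the prescribed vectors.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cycle}}\label{sec:proofcycle}

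\begin{proof}
Fix a rational $\mu$ and an open neighborhood of $\tA_0$ as in Lemma~\ref{lem:run}. Choose $\tA_1$ in this neighborhood by Lemma~\ref{lem:regular}. By the implicit function theorem, every $\tA$ in a small open neighborhood $\set{U}$ of $\tA_1$ satisfies the cycle equations at some $\Q_{\tA}$ close to $\I$. Lemma~\ref{lem:run} then applies to $\tA(\Q_{\tA})$. Multiplying the resulting run on the left by $\Q_{\tA}$ gives a run for $\tA$ with properties (i)--(iii).
\end{proof}

\section{An exceptional tensor}\label{sec:example}

We finally show that the hypothesis $\Pi(\tA)\ne0$ cannot be removed from Theorem~\ref{thm:main}. For $d=3$, this separates the cyclic ordering from the gradient based one, which converges for all tensors \cite[Theorem 5.6]{LUC18}.

\begin{proposition}\label{prop:exception}
Let $L=1$, $d\ge3$ and $p=n\ge5$. There are a tensor and a starting point for which the angles of JLROA-C do not tend to zero. In particular, the iterates do not converge.
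\end{proposition}

\begin{proof}
It suffices to treat $n=5$. For larger $n$, add $\sum_{a>5}x_a^d$ to $g$ and extend $\Q_0$ by the identity; the additional angles are zero by Remark~\ref{rem:diag}(ii). For small $c>0$, let
\[
g(\vect{x})=\sum_{a=3}^5x_a^d+dc\sum_{\substack{3\le a,b\le5\\a\ne b}}x_a^{d-1}x_b,
\]
which we regard as a form on $\RR^3$. The angles depend only on the last three rows $[\matr{U},\matr{B}]$ of $\Q$, where $\matr{U}\in\RR^{3\times2}$. Let $\varepsilon$ be their distance from $[\matr{0},\I_3]$. Step $(1,2)$ replaces $\matr{U}$ by $\matr{U}\matr{R}$ for a plane rotation $\matr{R}$, and preserves $\varepsilon$.

\textbf{Step 1.} For $c=0$, the other nine sections at $[\matr{0},\I_3]$ are nonzero and diagonal. For small $c$, these nine steps thus define an analytic map near $[\matr{0},\I_3]$, which fixes this point by \eqref{eq:grad}. For $c=0$ each step annihilates its own coordinate to first order, so the derivative of the map is zero. Hence, for small $c$ and $\varepsilon$, every sweep at least halves $\varepsilon$.

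The map preserves the condition $\matr{U}=\matr{0}$. To first order, it acts on each column $\vect{u}$ of $\matr{U}$ by the Gauss--Seidel updates $u_a\leftarrow-c\sum_{b\ne a}u_b$ for $a=3,4,5$. Let $\matr{T}$ be the matrix of these three updates. Indexing by sweeps, we obtain
\begin{equation}\label{eq:U}
\matr{U}_{j+1}=\matr{T}\matr{U}_j\matr{R}_j+O(\varepsilon_j\|\matr{U}_j\|),\qquad\varepsilon_j\le2^{-j}\varepsilon_0.
\end{equation}
The characteristic polynomial of $\matr{T}$ is $\lambda(\lambda^2-(3c^2-c^3)\lambda+c^3)$. Its nonzero roots are $\lambda=c^{3/2}e^{\mathrm{i}\psi}$ and $\bar\lambda$, where $\cos\psi=\sqrt c\,(3-c)/2$. The eigenvector $\vect{\xi}=(1,\xi_2,\xi_3)^\T$ for $\lambda$ satisfies $\xi_2+\xi_3=-\lambda/c$ and $\xi_3=-c(1+\xi_2)$. So $g(\vect{\xi})\to1$ as $c\to0$. Fix a small $c$ for which $g(\vect{\xi})\ne0$ and $\psi/\pi$ is irrational.

\textbf{Step 2.} Write $\matr{U}_j=\operatorname{Re}(\vect{\xi}\vect{z}_j)+\matr{V}_j$ with $\vect{z}_j\in\mathbb{C}^{1\times2}$ and $\matr{T}\matr{V}_j=\matr{0}$. Start with a small $\vect{z}_0\ne0$, with $\matr{V}_0=\matr{0}$ and $\matr{B}_0=(\I_3-\matr{U}_0\matr{U}_0^\T)^{1/2}$, and complete these rows to an orthogonal matrix. By \eqref{eq:U} and induction,
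\begin{equation}\label{eq:z}
\vect{z}_{j+1}=\lambda\vect{z}_j\matr{R}_j+O(\varepsilon_j\|\vect{z}_j\|),\qquad\matr{V}_{j+1}=O(\varepsilon_j\|\vect{z}_j\|).
\end{equation}
For $\vect{z}=(\alpha,\beta)\ne0$, put $\chi(\vect{z})=|\alpha^2+\beta^2|/(|\alpha|^2+|\beta|^2)$. This function takes every value in $[0,1]$, and is invariant under complex scaling and real rotations. By \eqref{eq:z}, $|\chi(\vect{z}_j)-\chi(\vect{z}_0)|=O(\varepsilon_0)$ uniformly in $j$. The solutions of
\begin{equation}\label{eq:lines}
\alpha^{2d-1}\beta-\beta^{2d-1}\alpha=0
\end{equation}
form finitely many complex lines, on which $\chi$ takes finitely many values. We choose first the direction and then the size of $\vect{z}_0$ so that $\chi(\vect{z}_j)$ stays at a positive distance from these values.

\textbf{Step 3.} Suppose that $\matr{R}_j\to\I_2$. Let $\vect{z}=(\alpha,\beta)$ be an accumulation point of $\vect{z}_j/\|\vect{z}_j\|$. By \eqref{eq:z}, so is $e^{\mathrm{i}l\psi}\vect{z}$ for every $l\ge0$, and hence so is $e^{\mathrm{i}t}\vect{z}$ for every real $t$. By \eqref{eq:grad}, the homogeneous polynomial
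\[
\Gamma([\vect{u},\vect{v}])=g(\vect{u})\,\tA(\vect{u},\dots,\vect{u},\vect{v})-g(\vect{v})\,\tA(\vect{v},\dots,\vect{v},\vect{u})
\]
vanishes at $\matr{U}_j\matr{R}_j$. Dividing by $\|\vect{z}_j\|^{2d}$ and passing to the limit, we get $\Gamma(\operatorname{Re}(e^{\mathrm{i}t}\vect{\xi}\vect{z}))=0$ for all $t$. The coefficient of $e^{2d\mathrm{i}t}$ in this trigonometric polynomial is
\[
4^{-d}g(\vect{\xi})^2(\alpha^{2d-1}\beta-\beta^{2d-1}\alpha).
\]
Thus $\vect{z}$ satisfies \eqref{eq:lines}, which contradicts Step 2.
\end{proof}

\end{document}
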